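\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prpstn}[theorem]{Proposition}
\newtheorem{crllr}[theorem]{Corollary}
\newtheorem{lmm}[theorem]{Lemma}
\newtheorem{rmrk}[theorem]{Remark}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\xE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccoth}{arccoth}

\title{The cost of quasi-optimality in a prescribed norm\\
for low-rank solutions of linear tensor equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the worst-case cost of computing a low-rank
approximation of the solution of a linear tensor equation that is
quasi-optimal in a prescribed induced norm. The operator has condition number
at most $\kappa$, the operator and the right-hand side are sums of $R$
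elementary terms, and the mode sizes are arbitrary. The cost is the number of
products of factors of the operator with vectors. An enlargement of the rank
and a small additive tolerance, both independent of $R$, are allowed. We prove
that, as $R\to\infty$, the infimum of the quasi-optimality constants
attainable with $O(R^m)$ products is $\coth(m\ln\frac{\kappa+1}{\kappa-1})$. A
randomized weak greedy algorithm comes arbitrarily close to this value, and
every algorithm with a smaller constant needs $\Omega(R^{m+1})$ products. A
similar law holds for positive definite problems. For fixed $R\ge5$, a constant
independent of $\kappa$ has a cost exponential in $\kappa$ (in $\sqrt\kappa$
for positive definite problems). We also give communication lower bounds that
apply to alternating methods and to a posteriori error estimators. Finally, for
operators in Tensor Train format, a constant $\kappa^{1-\eps}$ cannot be
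achieved in polynomial time unless $\mathrm{BPP}=\mathrm{BQP}$.
\end{abstract}

\section*{Introduction}

Many parametric or high-dimensional problems lead, after discretization, to an
equation
\begin{equation}\label{eq:problem}
Au=b,\qquad u\in X=X_1\otimes\dots\otimes X_d,\qquad
A=\sum_{i=1}^R\bigotimes_{\mu=1}^dA_i^\mu,\quad
b=\sum_{i=1}^R\bigotimes_{\mu=1}^db_i^\mu .
\end{equation}
Low-rank methods approximate $u$ by working only with the factors $A_i^\mu$ and
$b_i^\mu$. Their natural benchmark is the error $E_r(u)$ of best rank-$r$
approximation in a norm chosen by the user. One would like to compute a
low-rank tensor $v$ such that
\begin{equation}\label{eq:goal}
\|u-v\|\le C\,E_r(u)+\tau\|u\|,
\end{equation}
where $\tau$ is a small stopping tolerance. By C\'ea's argument, a minimizer of
the residual satisfies \eqref{eq:goal} with $C$ equal to the condition number
$\kappa$ of $A$, which is often large.

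Billaud-Friess, Nouy and Zahm \cite{BNZ}, building on \cite{CDW}, proposed to
remove this factor by minimizing an ideal residual norm, equal to the norm of
the error. They obtain a constant $C$ independent of $\kappa$, provided that
the ideal residuals are approximated with a fixed relative precision. These
approximations solve auxiliary tensor equations. Their cost is not estimated in
\cite{BNZ}, and the certification of their precision is left open. This raises
a question that does not depend on a particular method: how much work is needed
to bring $C$ from $\kappa$ down to a given value?

Several upper bounds are known. The solvers of \cite{BD,BS} have near-optimal
ranks on approximation classes, with constants that depend on the conditioning.
Polynomial iterations give a priori rank bounds \cite{KU}. Subspace enrichment
by residuals is used in \cite{DS}, and greedy methods of enlarged rank compete
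with the best rank-$r$ value of a convex functional \cite{SGS}. As for lower
bounds, solving an unstructured system with relative accuracy $\tau$ takes a
number of order $\kappa\ln(1/\tau)$ of products with $A$ and $A^*$, even for
randomized algorithms \cite{DEM}. Bounds exponential in $d$ are proved in
\cite{MSW} for trace and eigenvalue estimation from well-conditioned products
of an unstructured matrix with elementary tensors. We know of no earlier result
that determines the cost of a given constant in \eqref{eq:goal}.

Here we answer the question in the worst case, for induced norms and arbitrary
mode sizes, when the cost is the number of products of the factors $A_i^\mu$ or
their adjoints with vectors. Let
$$
C_m=\coth\Big(m\ln\frac{\kappa+1}{\kappa-1}\Big),\qquad m=1,2,\dots
$$
This sequence decreases from the Kantorovich constant
$C_1=\frac12(\kappa+\kappa^{-1})$ to $1$. We prove that for $m\ge2$ and
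$C_m<C<C_{m-1}$, the cost of \eqref{eq:goal} is of exact order $R^m$ as
$R\to\infty$, if $\tau$ is small and the rank of $v$ is limited to a large
enough constant. For fixed $R\ge5$ and $C>1$, the cost is exponential in
$\kappa$. On the whole class of weakly coercive problems, the aim of \cite{BNZ}
can therefore not be reached with a number of products polynomial in $\kappa$,
even for $d=2$ and $r=1$.

The upper bound uses a Chebyshev preconditioner whose residual may have about
$R^{2m}$ terms. We show that this residual need not be formed: $O(R^m)$
products give all the information that a low-rank competitor can detect. For
the lower bound, we construct operators that move a word, one letter at a time,
from one mode to another. The solution is close to an elementary tensor, but
the way to this tensor passes through tensors of high rank.

Section \ref{sec:framework} defines the cost and states the main theorem. The
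greedy algorithm is analyzed in section \ref{sec:greedy} and implemented in
section \ref{sec:computational}. The extremal problems are built in section
\ref{sec:extremal}. Section \ref{sec:lower} proves the lower bound and extends
it to methods that solve local problems and to error estimators. Section
\ref{sec:high} deals with running times in high dimension.

\section{Framework and main result}\label{sec:framework}

\subsection{Notations}

All spaces are real, finite dimensional and Euclidean, and $d\ge2$. Tensor
spaces carry the induced norm $\|\cdot\|$. The inner products of the $X_\mu$
are arbitrary, so that the weighted norms of \cite{BNZ} are included. We write
$P_V$ for the orthogonal projection onto a subspace $V$, and $\|\cdot\|_2$ and
$\|\cdot\|_F$ for the spectral and Frobenius norms of matrices. The unfolding
of $v$ with rows indexed by mode $\mu$ is $v_{(\mu)}$. We set
$$
\Tc_r=\{v\in X:\operatorname{rank}v_{(\mu)}\le r,\ 1\le\mu\le d\},\qquad
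E_r(u)=\min_{w\in\Tc_r}\|u-w\| .
$$
For $d=2$, the Tucker set $\Tc_r$ is the set of matrices of rank at most $r$.

\subsection{Problems and algorithms}

Let $\kappa>1$ and $R\ge2$. The \emph{general class} consists of the problems
\eqref{eq:problem}, of any mode sizes, such that $A_i^\mu:X_\mu\to Y_\mu$ and
$A$ is a bijection onto $Y=Y_1\otimes\dots\otimes Y_d$ with singular values in
$[1,\kappa]$. In the \emph{positive definite class}, we also require that
$Y_\mu=X_\mu$ and that $A$ be symmetric positive definite. From now on,
\begin{equation}\label{eq:theta}
C_m=\coth(m\vartheta),\qquad
\vartheta=\begin{cases}
\ln\dfrac{\kappa+1}{\kappa-1}&\text{for the general class,}\\[3mm]
2\ln\dfrac{\sqrt\kappa+1}{\sqrt\kappa-1}&\text{for the positive definite class.}
\end{cases}
\end{equation}

An algorithm is given $\kappa$, $R$, the spaces and the vectors $b_i^\mu$. It
learns about $A$ through \emph{products} $x\mapsto A_i^\mu x$ and
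$y\mapsto(A_i^\mu)^*y$. The indices and vectors may be chosen adaptively and at
random, by any measurable rule. All other operations are free and exact. We
denote by $N(C,\tau,r,k)$ the least $N$ for which an algorithm with at most $N$
products returns a tensor $v\in\Tc_k$ that satisfies \eqref{eq:goal} with
probability at least $2/3$, for each problem of the class.

\subsection{Main result}

\begin{theorem}\label{th:main}
The following holds for both classes and all $m,r\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\eps,\tau\le1$. There is an integer $K$, bounded by a
universal polynomial in $d$, $r$, $C_m$, $1/\eps$ and $\ln(2/\tau)$, such that
$$N\big((1+\eps)C_m,\tau,r,K\big)\le K R^m .$$
\item[(b)] Let $R\ge5$ and $q=\lfloor(R-1)/2\rfloor$. For all $C,\tau\ge0$ and
$1\le k\le\infty$,
$$
N(C,\tau,r,k)\ge\Big(1-\omega-\big(C/C_m+\tau\big)^2\Big)\,q^{m+1},\qquad
\omega=\min\Big\{\frac kq,\ \vartheta(2+\log_qk),\ \frac1{C_m^2}\Big\}.
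$$
\end{enumerate}
\end{theorem}

Part (a) is proved in section \ref{sec:computational} and part (b) in section
\ref{sec:lower}.

\begin{crllr}\label{cor:main}
Fix $d$ and $r$.
\begin{enumerate}
\item[(i)] Fix $\kappa$, $m\ge2$, $C\in(C_m,C_{m-1})$ and
$0<\tau<1-C/C_{m-1}$. For every sufficiently large fixed $k$, we have
$N(C,\tau,r,k)=\Theta(R^m)$ as $R\to\infty$.
\item[(ii)] Fix $R\ge5$ and $C>1$. As $\kappa\to\infty$,
$$
(1-o(1))\frac{\arccoth C}{\vartheta}\ln q\le
\ln N(C,\kappa^{-1},r,\lceil\kappa\rceil)\le
(1+o(1))\frac{\arccoth C}{\vartheta}\ln R .
$$
Here $1/\vartheta\sim\kappa/2$ for the general class and
$1/\vartheta\sim\sqrt\kappa/4$ for the positive definite class.
\end{enumerate}
\end{crllr}

\begin{proof}
For (i), use (a), and (b) with $m-1$ in place of $m$, where
$\omega\le k/q\to0$. For (ii), fix $1<C'<C<C''$. In (a), take
$m=\lceil\arccoth(C')/\vartheta\rceil$ and $\eps=\min\{1,C/C'-1\}$, so that $K$
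is bounded by a polynomial in $\ln\kappa$. In (b), take
$m=\lfloor\arccoth(C'')/\vartheta\rfloor$, so that $C_m\ge C''$ and
$\omega\to0$. Then let $C'$ and $C''$ tend to $C$.
\end{proof}

\begin{rmrk}
Since $\omega\le C_m^{-2}$, every constant $C<\sqrt{C_m^2-1}$ requires
$\Omega(q^{m+1})$ products for small $\tau$, even if the rank of $v$ is not
restricted. The opposite case $k=r$ is considered in Remark \ref{rem:proper}.
\end{rmrk}

\section{A weak greedy algorithm}\label{sec:greedy}

In this section, $(\Sc_r)_{r\ge1}$ is any family of closed subsets of $X$ with
$0\in\Sc_r$ and $\Sc_r-\Sc_r\subset\Sc_{2r}$. We let $w\in\Sc_r$ be a best
approximation of $u$, and $E=\|u-w\|$.

\subsection{Approximation of the ideal norm}

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and let
$\delta=1/\cosh(m\vartheta)$. For the general and the positive definite class
respectively, define
$$
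M=I-\delta\,\mathsf T_m\Big(\frac{(\kappa^2+1)I-2A^*A}{\kappa^2-1}\Big),\qquad
M=I-\delta\,\mathsf T_{2m}\Big(\frac{(\kappa+1)I-2A}{\kappa-1}\Big).
$$
Then $M$ is symmetric and $\|I-M\|_2\le\delta$. In particular,
\begin{equation}\label{eq:M}
0<M\le2I,\qquad 2M-M^2\ge(1-\delta^2)I=C_m^{-2}I .
\end{equation}
We have $\cosh\vartheta=\frac{\kappa^2+1}{\kappa^2-1}$ in the first case and
$\cosh\frac\vartheta2=\frac{\kappa+1}{\kappa-1}$ in the second. Both
polynomials therefore have no constant term, and there are known scalars $c_j$
such that
\begin{equation}\label{eq:g}
M(v-u)=\sum_{j=0}^{2m-1}c_j\,
\underbrace{\cdots A^*A\,A^*}_{j\text{ factors}}\,(Av-b).
\end{equation}

\subsection{The algorithm}

Set
\begin{equation}\label{eq:parameters}
\eta=\frac{\eps}{16C_m^2},\qquad
T=1+\big\lceil2\eta^{-2}\ln(8C_m^2/\tau)\big\rceil .
\end{equation}
Start from $v_0=0$. For $0\le t<T$, let $e_t=v_t-u$ and $g_t=Me_t$. Choose an
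orthogonal projection $P_t$ such that
\begin{equation}\label{eq:weak}
P_tv_t=v_t,\qquad
|\langle g_t,(I-P_t)y\rangle|\le\eta\,\|g_t\|\,\|(I-P_t)y\|
\quad\forall y\in\Sc_{2r},
\end{equation}
and set
$$v_{t+1}=v_t-\tfrac12P_tg_t .$$
The output $v$ is an iterate $v_t$, $t<T$, for which $\rho_t=\|P_tg_t\|$ is
smallest. Note that \eqref{eq:weak} does not require $P_tg_t$ to be close to
$g_t$.

\subsection{Convergence analysis}

\begin{lmm}\label{lem:stationary}
Let $\xi_t=\rho_t+2\eta\|e_t\|$. Then $\|e_t\|\le C_mE+2C_m^2\xi_t$.
\end{lmm}

\begin{proof}
We omit the index $t$. Since $(I-P)w=(I-P)(w-v)$ and $\|g\|\le2\|e\|$, condition
\eqref{eq:weak} gives
$$
\langle g,v-w\rangle=\langle Pg,v-w\rangle-\langle g,(I-P)w\rangle
\le\xi\|v-w\|\le\xi(\|e\|+C_mE).
$$
On the other hand, by \eqref{eq:M},
$$
2\langle g,v-w\rangle=2\langle Me,e\rangle+2\langle Me,u-w\rangle
\ge2\langle Me,e\rangle-\|Me\|^2-E^2\ge C_m^{-2}\|e\|^2-E^2 .
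$$
Hence $\|e\|^2-C_m^2E^2\le2C_m^2\xi(\|e\|+C_mE)$, which proves the claim.
\end{proof}

\begin{prpstn}\label{prop:greedy}
Assume \eqref{eq:weak} for all $t<T$, and let $\Delta=\eps C_mE+\tau\|u\|$.
Then the output $v$, and any best approximation $\hat v$ of $v$ in $\Sc_r$,
satisfy
$$
\|u-v\|\le C_mE+\Delta,\qquad
\|u-\hat v\|\le\Big(1+\frac2{\sinh(m\vartheta)}\Big)E+3\Delta .
$$
\end{prpstn}

\begin{proof}
Let $\xi_*=\Delta/(2C_m^2)$. By Lemma \ref{lem:stationary},
$\xi_t\le\rho_t+\eps E/(8C_m)+\xi_t/4$, so that
\begin{equation}\label{eq:xi}
\xi_t\le\tfrac43\rho_t+\tfrac13\xi_* .
\end{equation}
The energies $\Phi_t=\langle Me_t,e_t\rangle$ satisfy $\Phi_0\le2\|u\|^2$ and
$$
0\le\Phi_{t+1}=\Phi_t-\rho_t^2+\tfrac14\langle MP_tg_t,P_tg_t\rangle
\le\Phi_t-\tfrac12\rho_t^2 .
$$
Suppose that $\rho_t>\xi_*/2$ for all $t<T$. Then $\xi_t\le2\rho_t$ and
$C_mE\le2C_m^2\xi_*/\eps\le4C_m^2\rho_t/\eps$. Lemma \ref{lem:stationary} gives
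$\|e_t\|\le\rho_t/(2\eta)$. Thus $\Phi_t\le\rho_t^2/(2\eta^2)$ and
$\Phi_{t+1}\le(1-\eta^2)\Phi_t$. It follows that
$$
\rho_{T-1}\le\sqrt{2\Phi_{T-1}}\le2e^{-\eta^2(T-1)/2}\|u\|
\le\frac{\tau\|u\|}{4C_m^2}\le\frac{\xi_*}2,
$$
a contradiction. The selected iterate therefore has $\rho_t\le\xi_*/2$, and
$\xi_t\le\xi_*$ by \eqref{eq:xi}. Lemma \ref{lem:stationary} gives the first
estimate.

For this iterate, $e=g+(I-M)e$ and \eqref{eq:weak} show that
$|\langle e,y\rangle|\le(\xi_*+\delta\|e\|)\|y\|$ for $y\in\Sc_{2r}$. Expanding
$\|v-\hat v\|^2\le\|v-w\|^2$, we obtain
$$
\|u-\hat v\|^2-E^2\le2\langle e,\hat v-w\rangle
\le2(\xi_*+\delta\|e\|)(\|u-\hat v\|+E).
$$
Hence $\|u-\hat v\|\le E+2\xi_*+2\delta(C_mE+\Delta)$. We conclude with
$\delta C_m=1/\sinh(m\vartheta)$.
\end{proof}

\section{Computational aspects}\label{sec:computational}

We now take $\Sc_r=\Tc_r$ and realize \eqref{eq:weak} with $O(R^m)$ products.

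\subsection{Implicit evaluation of the residual}

We split the monomials of \eqref{eq:g} in the middle, in the manner of Paterson
and Stockmeyer \cite{PS}.

\begin{lmm}\label{lem:implicit}
Let $V_\nu\subset X_\nu$ be given subspaces of dimension at most $h$, let
$v\in\bigotimes_\nu V_\nu$ and $g=M(v-u)$. With $O(dhR^m)$ products, one can
compute the projection of $g$ onto $\bigotimes_\nu V_\nu$, as well as the
vectors $g_{(\mu)}y$ for one mode $\mu$ and $h$ given tensors
$y\in\bigotimes_{\nu\ne\mu}V_\nu$.
\end{lmm}

\begin{proof}
By a monomial of mode $\nu$, we mean a product in which factors $A_i^\nu$ and
adjoints $(A_j^\nu)^*$ alternate. There are $O(R^j)$ monomials of length at most
$j$, and $O(R^j)$ products suffice to apply all of them to a vector. After
expansion of \eqref{eq:g}, $g$ is a known linear combination of tensors
$$
\Big(\bigotimes_\nu W^\nu\widetilde W^\nu\Big)v\qquad\text{and}\qquad
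\bigotimes_\nu W^\nu\widetilde W^\nu b_i^\nu .
$$
The monomials $W^\nu$ have length at most $m$. The monomials $\widetilde W^\nu$
have length at most $m$ in the first case and at most $m-1$ in the second.

Apply all the $(W^\nu)^*$ to a basis of $V_\nu$, and apply the
$\widetilde W^\nu$ to this basis or to the $R$ vectors $b_i^\nu$, according to
the case. This takes $O(dhR^m)$ products. Inner products of the results give the
projection of $g$. They also give a representation
$g_{(\mu)}y=\sum_{W^\mu}W^\mu x_{W^\mu}$ with known vectors $x_{W^\mu}$.
Horner's rule on the tree of monomials evaluates this sum with $O(R^m)$
products.
\end{proof}

\subsection{Construction of the projections}

We use a randomized range finder \cite{HMT} with a tensor structure. Fix a mode
$\mu$ and $p\ge2d$. Let $\Omega=(\bigotimes_{\nu\ne\mu}\Omega_\nu)\Omega_0$,
where $\Omega_\nu$ has size $\dim X_\nu\times p$, $\Omega_0$ has size
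$p^{d-1}\times p$, and all entries are independent $\mathcal N(0,1/p)$
variables.

\begin{lmm}\label{lem:sketch}
For $g\in X$, let $H=g_{(\mu)}g_{(\mu)}^*$ and
$\widetilde H=g_{(\mu)}\Omega\Omega^*g_{(\mu)}^*$. Then
$\xE\|\widetilde H-H\|_F^2\le4d\|g\|^4/p$.
\end{lmm}

\begin{proof}
Each of the $d$ matrices $\Sigma=\Omega_\nu\Omega_\nu^*$, including $\nu=0$,
satisfies $\xE\Sigma=I$ and
$$
\xE\,\Sigma_{ij}\Sigma_{kl}=\delta_{ij}\delta_{kl}
+p^{-1}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
$$
Let $y,z$ be two rows of $g_{(\mu)}$. Apply this identity to $\Omega_0$, and then
to the other $\Omega_\nu$. This writes $\xE\langle y,\Omega\Omega^*z\rangle^2$
as a combination of complete contractions of the four tensors $y,z,y,z$, with
positive weights of sum $(1+2/p)^d$. The term of weight one is
$\langle y,z\rangle^2$, the square of the mean. No contraction joins two indices
of the same copy, so each is at most $\|y\|^2\|z\|^2$ by repeated use of the
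Cauchy--Schwarz inequality. The variance is thus at most
$((1+2/p)^d-1)\|y\|^2\|z\|^2\le4d\|y\|^2\|z\|^2/p$. It remains to sum over all
pairs of rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Let $s=\lceil6dr/\eta^2\rceil$ and $p=12d^2Ts^2$. We maintain subspaces
$U_\mu\subset X_\mu$, initially zero. At step $t$ and for each $\mu$, we draw a
new $\Omega$ and add to $U_\mu$ the $s$ dominant left singular vectors of
$(g_t)_{(\mu)}\Omega$ (its whole range if the rank is smaller). We take
$P_t=\bigotimes_\mu P_{U_\mu}$. Then $P_tv_t=v_t$, and all iterates lie in
$\Tc_{sT}$.

By Lemma \ref{lem:sketch} and Markov's inequality, with probability at least
$2/3$ all $dT$ sketches satisfy $\|\widetilde H-H\|_2\le\|g_t\|^2/s$. The
eigenvalue of $H$ of index $s+1$, in decreasing order, is at most
$\|g_t\|^2/s$. On this event, Weyl's inequality therefore gives
$$
\|(I-P_{U_\mu})(g_t)_{(\mu)}\|_2^2\le\lambda_{s+1}(\widetilde H)+\|g_t\|^2/s
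\le3\|g_t\|^2/s .
$$
Write $I-P_t=\sum_\mu Q_\mu$, with the mutually orthogonal projections
$$
Q_\mu=P_{U_1}\otimes\dots\otimes P_{U_{\mu-1}}\otimes(I-P_{U_\mu})\otimes
I\otimes\dots\otimes I .
$$
For $y\in\Tc_{2r}$, the matrix $(Q_\mu y)_{(\mu)}$ has rank at most $2r$ and its
columns are orthogonal to $U_\mu$. Hence
\begin{equation}\label{eq:sumQ}
|\langle g_t,(I-P_t)y\rangle|\le\sqrt{6r/s}\,\|g_t\|\sum_\mu\|Q_\mu y\|
\le\eta\,\|g_t\|\,\|(I-P_t)y\| .
\end{equation}
Thus Proposition \ref{prop:greedy} applies. Lemma \ref{lem:implicit}, with
$V_\nu=U_\nu+\operatorname{range}\Omega_\nu$ for the sketches and $V_\nu=U_\nu$
for $P_tg_t$, bounds the total cost by $O(d^2T(p+sT)R^m)$.
\end{proof}

\begin{rmrk}\label{rem:proper}
Passing from $v$ to $\hat v$ needs no product, and is a truncated SVD when
$d=2$. If the output must lie in $\Tc_r$, the infimum of the constants
attainable with $O(R^m)$ products for every fixed $\tau>0$ thus lies between
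$C_m$ and $1+2\sqrt{C_m^2-1}$.
\end{rmrk}

\begin{rmrk}
The number of products is polynomial in $d$, but the arithmetic on Tucker cores
is not. A variant with polynomial arithmetic is given in section \ref{sec:high}.
\end{rmrk}

\section{Extremal problems}\label{sec:extremal}

\subsection{A bidiagonal matrix}

The following matrix is an explicit form of the classical example that attains
the Chebyshev bound for conjugate gradients \cite{Greenbaum}.

\begin{lmm}\label{lem:G}
Let $\theta>0$ and $n\ge1$. There is a lower bidiagonal matrix
$G=(G_{aa'})_{0\le a,a'\le n}$ with singular values in $[1,\coth(\theta/2)]$
such that $z=G^{-1}(1,0,\dots,0)^*$ satisfies
$$
\sum_{a<n}z_a^2=\tanh^2(n\theta)\|z\|^2,\qquad
z_a^2\le\theta\|z\|^2\quad(a<n).
$$
\end{lmm}

\begin{proof}
Let $J$ be the symmetric tridiagonal matrix with diagonal entries $2\cosh\theta$
and off-diagonal entries $-\beta_1,\dots,-\beta_n$. Here
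$\beta_1=\beta_n=\sqrt2$ and the other $\beta_a$ equal $1$, except that
$\beta_1=2$ if $n=1$. The matrix $(\cosh\theta)I-J/2$ is similar to the
transition matrix of the reflected random walk on $\{0,\dots,n\}$. The spectrum
of $J$ thus lies in $[4\sinh^2\frac\theta2,4\cosh^2\frac\theta2]$.

The leading principal minors of $J$ obey
$\Delta_{a+1}=2\cosh\theta\,\Delta_a-\beta_a^2\Delta_{a-1}$, which gives
$$
\Delta_0=1,\qquad\Delta_a=2\cosh(a\theta)\quad(1\le a\le n),\qquad
\Delta_{n+1}=4\sinh\theta\sinh(n\theta).
$$
For the Cholesky factorization $J=GG^*$, we have
$G_{aa}^2=\Delta_{a+1}/\Delta_a$ and $G_{a,a-1}=-\beta_a/G_{a-1,a-1}$. Forward
substitution gives $z_a^2=\beta_1^2\cdots\beta_a^2/(\Delta_a\Delta_{a+1})$, that
is,
$$
2\sinh\theta\;z_a^2=\begin{cases}
\tanh((a+1)\theta)-\tanh(a\theta),&a<n,\\
\coth(n\theta)-\tanh(n\theta),&a=n.\end{cases}
$$
These numbers sum to $\coth(n\theta)\ge1$, and both properties of $z$ follow.
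They are preserved when $G$ is divided by $2\sinh\frac\theta2$.
\end{proof}

Since $G$ is triangular, the inverse of its principal submatrix on an interval
of indices is the corresponding submatrix of $G^{-1}$. Every such submatrix of
$G$ therefore also has its singular values in $[1,\coth(\theta/2)]$.

\subsection{Transport of a word between two modes}

Let $q\ge2$ and $\Lambda=2m+1$. Let $F_\ell=(\xR^q)^{\otimes\ell}$, with
orthonormal basis $(e_w)$ indexed by the words $w$ of length $|w|=\ell$ in the
letters $1,\dots,q$. Set $F=F_0\oplus\dots\oplus F_\Lambda$. Define
$S_ie_w=e_{wi}$ and $L_ie_w=e_{iw}$, both being zero if $|w|=\Lambda$.

For a word $w$ of length $t\le2\Lambda$, and for $\ell$ in the interval
$I_t=\{\max(0,t-\Lambda),\dots,\min(t,\Lambda)\}$, set
$$[w,\ell]=e_{w_{\ell+1}\cdots w_t}\otimes e_{w_1\cdots w_\ell}.$$
These tensors form an orthonormal basis of $F\otimes F$. The index $\ell$ counts
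the letters that have been passed to the second mode. It plays the role of the
clock in Feynman's construction \cite{Feynman}.

Given a tridiagonal matrix $B=(B_{\ell\ell'})_{0\le\ell,\ell'\le\Lambda}$, let
$D_0$, $D_-$ and $D_+$ act on $F_\ell$ as the scalars $B_{\ell\ell}$,
$B_{\ell+1,\ell}$ and $B_{\ell,\ell+1}$ (zero if undefined). Define
\begin{equation}\label{eq:A}
A=I\otimes D_0+\sum_{i=1}^q
\big(L_i^*\otimes S_iD_-+L_i\otimes D_+S_i^*\big).
\end{equation}
Then
$$
A[w,\ell]=\sum_{\ell'\in I_{|w|}}B_{\ell'\ell}\,[w,\ell'] .
$$
Thus $A$ has $2q+1$ terms, and it is an orthogonal direct sum of principal
submatrices of $B$ on the intervals $I_t$.

For a unit vector $x=\sum_wx_we_w\in F_\Lambda$, let
$\chi_\ell=\sum_wx_w[w,\ell]\in F_{\Lambda-\ell}\otimes F_\ell$. The tensors
$\chi_0,\dots,\chi_\Lambda$ are orthonormal, and $A$ acts on them as $B$. The
two extreme ones are elementary: $\chi_0=x\otimes e_\emptyset$ and
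$\chi_\Lambda=e_\emptyset\otimes x$.

\paragraph{\emph{General class.}}
Take $G$ from Lemma \ref{lem:G} with $n=m$ and $\theta=\vartheta$, so that
$\coth(\theta/2)=\kappa$. Let $B_{2a,2a'+1}=G_{aa'}$, all other entries being
zero. Let $F_{\rm ev}$ and $F_{\rm odd}$ be the sums of the $F_\ell$ with $\ell$
even and odd, and restrict \eqref{eq:A} to a map from
$X=F_{\rm ev}\otimes F_{\rm odd}$ to $Y=F_{\rm odd}\otimes F_{\rm ev}$. Only odd
lengths $t$ occur. For these, $I_t$ begins with an even index and ends with an
odd one. Each block of $A$ is thus a principal submatrix of $G$ on an interval,
and $A$ is bijective with singular values in $[1,\kappa]$. For
$b=\chi_0/\|z\|$, the solution is $u=\sum_az_a\chi_{2a+1}/\|z\|$.

\paragraph{\emph{Positive definite class.}}
Take $n=2m$ and $\theta=\vartheta/2$, so that $\coth(\theta/2)=\sqrt\kappa$. Let
$B=\operatorname{diag}(1,G^*G)$ and $X=Y=F\otimes F$. Then $A$ is symmetric with
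spectrum in $[1,\kappa]$. Take $b=G_{00}\chi_1/\|z\|$, where
$\chi_1=\sum_iL_i^*x\otimes e_i$ has $q$ terms. Since
$G^*Gz=(G_{00},0,\dots,0)^*$, the solution is $u=\sum_az_a\chi_{a+1}/\|z\|$.

\medskip
In both cases $n\theta=m\vartheta$. We collect what we need.

\begin{prpstn}\label{prop:hard}
Let $R\ge2q+1$. In each class, the above problem has the following properties.
The operator and the vectors $b_i^2\in F_0\oplus F_1$ do not depend on $x$. The
solution is $u=\sum_{\ell=1}^\Lambda\zeta_\ell\chi_\ell$, with $\zeta$
independent of $x$, and $\|u\|=1$, $E_1(u)\le1/C_m$. With $\omega$ as in Theorem
\ref{th:main},
\begin{equation}\label{eq:omega}
\sum_{\ell=1}^{\Lambda-1}\zeta_\ell^2\min\{1,kq^{-\ell}\}\le\omega .
\end{equation}
Finally, for any subspace $V$ and any $v\in X_1\otimes V$,
\begin{equation}\label{eq:error}
\|u-v\|^2\ge1-\|(I\otimes P_V)u\|^2
=1-\sum_\ell\zeta_\ell^2\|(I\otimes P_V)\chi_\ell\|^2 .
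\end{equation}
\end{prpstn}

\begin{proof}
Lemma \ref{lem:G} gives $\sum_{\ell<\Lambda}\zeta_\ell^2=C_m^{-2}$, and
$\zeta_\ell^2\le\vartheta$ for $\ell<\Lambda$. The first relation bounds
$E_1(u)$, because $\chi_\Lambda$ is elementary. Together with
$\sum_{\ell\ge1}\min\{1,kq^{-\ell}\}\le2+\log_qk$, the two relations give
\eqref{eq:omega}. The equality in \eqref{eq:error} holds because the first modes
of the $\chi_\ell$ lie in mutually orthogonal spaces.
\end{proof}

\section{Lower bounds}\label{sec:lower}

It suffices to treat $d=2$ and $r=1$, since one can add modes of dimension one
and since $E_r\le E_1$. Throughout, $q=\lfloor(R-1)/2\rfloor\ge2$.

\subsection{What an algorithm can reach}

For a subspace $Z\subset F_{m+1}$, define
$$
F(Z)=F_0\oplus\dots\oplus F_m\oplus\bigoplus_{j=0}^mZ\otimes F_j\ \subset F .
$$
This space is invariant under $D_0$, $D_\pm$ and $S_i^*$. Moreover, if
$y\in F(Z)$ has component $y_m$ in $F_m$, then
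\begin{equation}\label{eq:onestep}
S_iy\in F\big(Z+\xR\,y_m\otimes e_i\big).
\end{equation}
One product in the second mode thus adds at most one dimension to $Z$. Counting
dimensions at the middle of a word is the idea of Nisan's bound for
noncommutative branching programs \cite{Nisan}.

An algorithm may also use vectors that it did not obtain from earlier products.
We make these useless by a random rotation in a large space, a standard device
(see \cite{Chewi,DEM}). Replace the second copy of $F$ by
$\mathcal H=F\otimes\xR^h$, and fix a unit vector $f\in\xR^h$. The \emph{blocks}
of $\mathcal H$ are $F_{\rm ev}\otimes\xR^h$ and $F_{\rm odd}\otimes\xR^h$ for
the general class. For the positive definite class, $\mathcal H$ is the only
block. Let $O$ be uniformly distributed among the orthogonal maps that preserve
each block. Replace $A_i^2$ by $O(A_i^2\otimes I)O^*$ and $b_i^2$ by
$O(b_i^2\otimes f)$. The new problem lies in the same class. Its solution is
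$(I\otimes O)(u\otimes f)$, and \eqref{eq:error} holds with
$(I\otimes O)(\chi_\ell\otimes f)$ in place of $\chi_\ell$.

\begin{lmm}\label{lem:reach}
Consider a deterministic algorithm with at most $N$ products, and let $V$ be the
range of $v_{(2)}$ for its output $v$. On a suitable probability space, there
are random subspaces $Z\subset F_{m+1}$ and $\Gamma\subset\xR^h$ such that
$$O^*V\subset F(Z)\otimes f+F\otimes\Gamma .$$
The space $Z$ is spanned by at most $N$ tensors of the form $y\otimes e_i$ with
$y\in F_m$, and $\xE\|P_\Gamma f\|^2\le(N+\dim F)\dim F/h$.
\end{lmm}

\begin{proof}
Products in the first mode give no information on $O$, and we ignore them. Let
$y_1,y_2,\dots$ be the vectors submitted in the second mode, followed by a basis
of $V$. Each lies in one block. Since $\dim V\le\dim X_1\le\dim F$, there are at
most $N'=N+\dim F$ of them. Let $\gamma_1,\dots,\gamma_{N'}$ be independent
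standard Gaussian vectors in $\mathcal H$. View them as $\dim F\times h$
matrices, and let $\Gamma$ be the span of all their rows. The law of $\Gamma$ is
rotation invariant, which gives the bound on $\xE\|P_\Gamma f\|^2$.

We generate $O$ progressively on increasing subspaces $W_t$, each spanned by
vectors that lie in single blocks. We start with
$W_0=\operatorname{span}\{b_i^2\otimes f\}$. By invariance of the Haar measure,
given all that has been generated, $O$ is a uniformly distributed
block-preserving isometry from $W_t^\perp$ onto $(OW_t)^\perp$.

At step $t$, the vector $y_t$ is determined by the past. Suppose that it has a
nonzero component $y_t^\perp$ orthogonal to $OW_{t-1}$. Then
$O^*y_t^\perp/\|y_t^\perp\|$ is uniform on the unit sphere of the intersection
of $W_{t-1}^\perp$ with the block of $y_t$. We generate it as the normalized
projection of $\gamma_t$ onto this intersection. The block components of
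$\gamma_t$ lie in $F\otimes\Gamma$, so in all cases
$$O^*y_t\in W_{t-1}+F\otimes\Gamma .$$
We add $O^*y_t$ to $W_{t-1}$. If a product is requested, with original factor or
adjoint $A'$, we also add $(A'\otimes I)O^*y_t$ and generate its image under
$O$, which is the answer. This defines $W_t$.

By induction, $W_t\subset F(Z_t)\otimes f+F\otimes\Gamma$, where $Z_0=\{0\}$ and
each product adds at most one tensor $y\otimes e_i$ to $Z_t$. Indeed,
$b_i^2\in F(\{0\})$, the space $F\otimes\Gamma$ is invariant under
$A'\otimes I$, and \eqref{eq:onestep} applies to the other part.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(b)}

Choose
$$x=q^{-(m+1)/2}\sum_{|w|=m}\ \sum_{i=1}^qe_{wiw}.$$
Fix the random choices of the algorithm, apply Lemma \ref{lem:reach}, and set
$\pi_\ell=\|(I\otimes P_{O^*V})(\chi_\ell\otimes f)\|^2$.

For $\ell\le m$, the first mode of $\chi_\ell$ still contains a complete copy of
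$w$. The $q^\ell$ nonzero columns of the matrix $\chi_\ell$ are therefore
orthogonal and of equal norm. Thus $\|\chi_\ell\|_2^2=q^{-\ell}$ and
$\pi_\ell\le\min\{1,kq^{-\ell}\}$.

For $\ell>m$, the inclusion
$O^*V\subset(F(Z)\otimes\Gamma^\perp)\oplus(F\otimes\Gamma)$ gives
\begin{equation}\label{eq:late}
\pi_\ell\le\|(I\otimes P_{F(Z)})\chi_\ell\|^2+\|P_\Gamma f\|^2
=\|(P_Z\otimes I)x\|^2+\|P_\Gamma f\|^2,
\end{equation}
where $P_Z$ acts on the first $m+1$ letters. We have
$Z=\bigoplus_iZ^{(i)}\otimes e_i$ with $Z^{(i)}\subset F_m$ and
$\sum_i\dim Z^{(i)}\le N$. Hence
$$
\|(P_Z\otimes I)x\|^2=q^{-m-1}\sum_i\sum_{|w|=m}\|P_{Z^{(i)}}e_w\|^2
\le Nq^{-m-1}.
$$

Let $\eps>0$. For large $h$, we have $\|P_\Gamma f\|^2\le\eps$ with probability
at least $1/2$. By \eqref{eq:omega} and \eqref{eq:error}, the squared error is
then at least $1-\omega-Nq^{-m-1}-\eps$. By Fubini's theorem, there is a fixed
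$O$ for which this lower bound holds with probability at least $1/2$ over the
choices of the algorithm. For the same problem, the error is at most
$C/C_m+\tau$ with probability at least $2/3$. The two events intersect, so
$$(C/C_m+\tau)^2\ge1-\omega-Nq^{-m-1}-\eps .$$
Letting $\eps\to0$ completes the proof.\qed

\begin{rmrk}
In the general class, three terms already force an exponential cost. Take
$B=\operatorname{diag}(1,G)$ with $n=2m$ and $\theta=\vartheta$, on
$X=Y=F\otimes F$, and $b=\chi_1/\|z\|$. Then \eqref{eq:A} has $q+1$ terms. The
same proof gives (b) for $R\ge3$, with $q=R-1$ and with $C_{2m}$ in place of
$C_m$.
\end{rmrk}

\subsection{Linear combinations of factors}

The representation \eqref{eq:problem} is not unique. We show that the exponent
cannot be lowered by recombining the factors.

\begin{prpstn}
Suppose that applying any linear combination of the factors of one mode, or its
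adjoint, counts as one product. Fix $\kappa$, $m$, $k<\infty$, and $C,\tau$ with
$C/C_m+\tau<1$. Then $\Omega(R^{m+1})$ products are still needed as
$R\to\infty$.
\end{prpstn}

\begin{proof}
Lemma \ref{lem:reach} holds with $Z$ spanned by at most $N$ tensors $y\otimes c$,
$c\in\xR^q$. Hence $(P_Z\otimes I)x$ lies in the cone $\mathcal C$ of tensors of
canonical rank at most $N$ in $F_m\otimes F_1\otimes F_m$.

Let $n=q^\Lambda$, and let $x$ have independent entries $\pm n^{-1/2}$ with equal
probabilities. For $1\le\ell\le m$, a direct computation gives
$\xE\|\chi_\ell^*\chi_\ell\|_F^2\le q^{-\ell}+q^{\ell-\Lambda}\le2/q$. Therefore
$\pi_\ell\le k\|\chi_\ell\|_2^2$ tends to zero in probability.

Fix $\beta>0$, and let $N=\lfloor\alpha q^{m+1}\rfloor$ with $\alpha>0$ small.
The entries of $y\in\mathcal C$ are cubic polynomials in $p=3Nq^m\le3\alpha n$
variables. Warren's theorem \cite{Warren} states that $n'\ge p$ real polynomials
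of degree at most $3$ in $p$ variables have at most $(12en'/p)^p$ sign patterns
without zeros. Apply it to the $2n$ polynomials $y_w\pm1$. It shows that the
vectors
$$
s(y)=\big(\operatorname{sign}(y_w)\mathbf 1_{|y_w|>1}\big)_w,\qquad
y\in\mathcal C,\quad|y_w|\ne1\text{ for all }w,
$$
take at most $(24en/p)^p$ values. By Hoeffding's inequality, each value $s$
violates $\langle x,s\rangle\le\beta\|s\|$ with probability at most
$e^{-\beta^2n/2}$. If $\alpha$ is small in terms of $\beta$, then with
probability tending to one there is no violation.

In that case, let $y\in\mathcal C$ with $\|y\|^2=n$. We have
$y=\int_0^\infty s(y/\lambda)\,d\lambda$, and $s(y/\lambda)$ has at most
$n\min\{1,\lambda^{-2}\}$ nonzero entries. Hence
$$
\langle x,y\rangle\le\sqrt n\int_0^\infty\min\{\beta,\lambda^{-2}\}\,d\lambda
=2\sqrt\beta\,\|y\| .
$$
Taking $y$ proportional to $(P_Z\otimes I)x$ gives
$\|(P_Z\otimes I)x\|^2\le4\beta$. For large $q$, fix an $x$ that satisfies both
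estimates. Using \eqref{eq:late}, the previous proof now gives
$(C/C_m+\tau)^2\ge1-4\beta-o(1)$, which is false for small $\beta$.
\end{proof}

\subsection{Methods that solve local problems}

Alternating minimization, which is used in \cite{BNZ}, solves linear systems
within one mode. To include such methods, we use a communication model with
$d=2$. Processor $\mu\in\{1,2\}$ holds the $A_i^\mu$ and $b_i^\mu$, and may do
any measurable computation with them. The processors share their random choices.
At the end, processor $\mu$ holds the vectors $v_j^\mu$ of the output
$v=\sum_{j\le k}v_j^1\otimes v_j^2$. Only the exchanged bits are counted.

A half-step of alternating minimization, for the residual or for the auxiliary
problem of \cite{BNZ}, exchanges $O(R^2\varrho^2)$ inner products when all ranks
are at most $\varrho$. If these are rounded to $p$ bits, $j$ half-steps exchange
$O(jpR^2\varrho^2)$ bits. The next result thus forces the number of steps, the
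intermediate ranks or the precision to be large.

\begin{prpstn}
Assume that $\gamma=1-\omega-(C/C_m+\tau)^2$ is positive and that
$k\le\gamma q^{2m+1}/2$. In either class, a method that achieves \eqref{eq:goal}
with probability at least $2/3$ on each problem exchanges at least
$\gamma^2q^{2m+1}/64-1$ bits in the worst case.
\end{prpstn}

\begin{proof}
Use Proposition \ref{prop:hard} with $x$ uniform on the unit sphere of
$F_\Lambda$, and let $n=q^\Lambda$. Fix the random choices of the method. The
data of the second processor do not depend on $x$. If at most $n_b$ bits are
exchanged, then $V=\operatorname{span}\{v_j^2\}$ takes at most $2^{n_b}$ values.

For each value, $\varphi(x)=\|(I\otimes P_V)u\|$ is $1$-Lipschitz, because
$x\mapsto u$ is a linear isometry. By \eqref{eq:omega},
$$
\xE\varphi^2=\sum_\ell\zeta_\ell^2q^{-\ell}\operatorname{tr}(P_VP_{F_\ell})
\le\omega+k/n\le\omega+\gamma/2 .
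$$
By \eqref{eq:error}, success requires $\varphi^2\ge\omega+\gamma$, and hence
$\varphi\ge\xE\varphi+\gamma/4$. By concentration on the sphere \cite{Ledoux},
this has probability at most $e^{-(n-2)(\gamma/4)^2/2}\le e^{-n\gamma^2/64}$.
Thus $2/3\le2^{n_b}e^{-n\gamma^2/64}$.
\end{proof}

\subsection{Error estimators}

The method of \cite{BNZ} calls for guaranteed two-sided error bounds. The
randomized estimators of \cite{SZ} provide such bounds with high probability
once dual problems are solved accurately. We show that the cost of an estimator
can be exponential, although its output is a single number.

We use the following theorem of Klartag and Regev \cite[Theorem 4.2]{KR}. One
processor holds a unit vector $x'\in\xR^n$, the other holds a subspace $H$ of
dimension $n/2$, and either $x'\in H$ or $x'\perp H$. Then any measurable
randomized protocol that decides which case holds, with probability at least
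$2/3$, exchanges $\Omega(n^{1/3})$ bits.

\begin{prpstn}
Let $1\le C<C_m$. Suppose that for each problem of the general class and each
$v$ given in factored form, the processors compute a number $\mathcal E$ such
that $\|u-v\|\le\mathcal E\le C\|u-v\|$ with probability at least $2/3$. Then
they exchange $\Omega(q^{(2m-1)/3})$ bits in the worst case, already for $v=0$.
\end{prpstn}

\begin{proof}
Identify $\xR^n$ with a subspace of $F_{2m-1}$ of even dimension and codimension
at most one. In the problem of section \ref{sec:extremal}, the first processor
takes $x=x'\otimes e_1\otimes e_1$. The second one replaces the action of $D_-$
on $F_{2m-1}$ by $G_{m,m-1}P_H$.

For words of length at least $2m-1$, split the space of the first $2m-1$ letters
into $H\oplus H^\perp$. On the first part, and for shorter words, the blocks of
$A$ are unchanged. On the second part, the entry $G_{m,m-1}$ is replaced by
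zero, which at most splits a block into two principal submatrices of $G$ on
intervals. The problem thus stays in the class.

If $x'\in H$, the solution is unchanged and $\|u\|=1$. If $x'\perp H$, its last
term disappears and $\|u\|=1/C_m$. The test $\mathcal E\ge1$ separates the two
cases.
\end{proof}

\section{Higher dimensional case}\label{sec:high}

The problems above have large modes. We now consider many small modes, with $A$
and $b$ given explicitly in Tensor Train (TT) format \cite{Oseledets}. In this
section, $\Sc_r$ is the set of tensors with TT ranks at most $r$, and $E_r$ is
the distance to $\Sc_r$. The singular values of $A$ lie in $[1,\kappa]$, and
$C_m$ is the constant of the general class.

\subsection{A polynomial algorithm}

\begin{prpstn}
Let $A$ and $b$ have TT ranks at most $R$, where $R\ge2$, and mode sizes at most
$n$. Let $0<\eps,\tau\le1$. A deterministic algorithm computes a TT tensor $v$
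that satisfies \eqref{eq:goal} with $C=(1+\eps)C_m$. Its number of arithmetic
operations, with exact SVDs counted at cubic cost, is polynomial in $R^m$, $n$,
$d$, $r$, $C_m$, $1/\eps$ and $\ln(2/\tau)$.
\end{prpstn}

\begin{proof}
Run the algorithm of section \ref{sec:greedy} with nested subspaces $U_0=\xR$ and
$U_\mu\subset U_{\mu-1}\otimes X_\mu$, $1\le\mu<d$, the latter being initially
zero. Let $P^\mu=P_{U_\mu}\otimes I$ and $s=\lceil2dr/\eta^2\rceil$. At step $t$,
for $\mu=1,\dots,d-1$ in turn, add to $U_\mu$ the $s$ dominant left singular
vectors of $P^{\mu-1}g_t$, unfolded between modes $\mu$ and $\mu+1$ (its whole
range if the rank is smaller). This preserves the nesting. Take $P_t=P^{d-1}$.

The projections $Q_\mu=P^{\mu-1}-P^\mu$ are mutually orthogonal and sum to
$I-P_t$. In the same unfolding, $Q_\mu g_t$ has spectral norm at most
$\|g_t\|/\sqrt s$, and $Q_\mu y$ has rank at most $2r$ for $y\in\Sc_{2r}$. As in
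\eqref{eq:sumQ}, this gives \eqref{eq:weak}, and Proposition \ref{prop:greedy}
applies. The iterates have ranks at most $sT$. By \eqref{eq:g}, the tensors $g_t$
can be formed with ranks $O(sTR^{2m})$. All steps are standard TT operations.
\end{proof}

Note that $C_m\le1+\kappa/(2m)$. For bounded $R$, the choice
$m=\lceil\log_2d\rceil$ gives a constant $O(1+\kappa/\log d)$ at a cost
polynomial in $d$ and $\kappa$.

\subsection{The power of the condition number}

We show that the first power of $\kappa$ cannot be lowered, unless randomized
polynomial time (BPP) equals quantum polynomial time (BQP). The proof adapts the
encoding of circuits in linear systems of Harrow, Hassidim and Lloyd \cite{HHL}.
Here the operator has bounded ranks and the solution is almost elementary.

\begin{theorem}
Let $\eps>0$. Consider rational problems with mode sizes at most $10$, an
operator of TT ranks at most $51$ and an elementary right-hand side. Suppose that
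a randomized algorithm, in time polynomial in $\kappa$ and the input length,
returns with probability at least $2/3$ a rational TT tensor $v$ of any rank such
that
$$\|u-v\|\le\kappa^{1-\eps}E_1(u)+\tfrac1{10}\|u\| .$$
Then $\mathrm{BPP}=\mathrm{BQP}$.
\end{theorem}

\begin{proof}
Consider a language in BQP and an input of length $n$. Toffoli and Hadamard gates
are universal \cite{Shi}. Amplify the success probability, copy the answer with a
CNOT gate and undo the computation \cite{BBBV}. This gives a circuit of
polynomial size that maps a known basis vector to within $2^{-n}$ of one of two
known basis vectors, according to the answer. The number of Hadamard gates
$\mathsf H$ is even. We may thus replace each by the rational gate
$\mathsf H\otimes\mathsf H$, whose second factor acts on one common extra qubit.

Write the circuit as $U_{a_L}\cdots U_{a_1}$, with $L$ polynomial in $n$ and five
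instructions $U_1,\dots,U_5$. These are the Toffoli, CNOT,
$\mathsf H\otimes\mathsf H$ and swap gates on the first qubits, and the cyclic
shift of all qubits. Each has TT ranks at most $4$.

Place $L$ program modes before the qubits, each with a basis indexed by the ten
symbols $1,\dots,5,\bar1,\dots,\bar5$. Define
$$
W\big(e_{s_1\cdots s_{L-1}a}\otimes y\big)
=e_{\bar as_1\cdots s_{L-1}}\otimes U_ay\qquad(1\le a\le5).
$$
Let $\Pi$ be the projection onto the tensors whose last program symbol is barred,
and set $W\Pi=0$. Then $W$ is a sum of five operators of TT ranks at most $10$.
Moreover, $W^*W=I-\Pi$, and $W^{L+1}=0$ because each application bars one more
symbol.

Choose an integer $j\ge1/\eps$. Set $C=(41L)^j$, $\kappa=41LC$ and
$\gamma=\lceil12C\sqrt L\rceil$, so that $\kappa^{1-\eps}\le C$. The operator
$$
A=I-(1-\gamma^{-1})\Pi-W,\qquad\text{with}\qquad
A^{-1}=\big(I+(\gamma-1)\Pi\big)\sum_{t=0}^LW^t,
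$$
has TT ranks at most $51$, and $\|A\|_2\le2$. From $W^*W=I-\Pi$ we get
$\sum_t\|\Pi W^ty\|^2=\|y\|^2$. Hence
$\|A^{-1}\|_2\le L+1+\gamma\sqrt{L+1}\le\kappa/2$. After multiplication of the
equation by $\kappa/2$, the singular values lie in $[1,\kappa]$.

Let $b$ be the tensor product of $e_{a_L\cdots a_1}$ and the initial basis
vector. The tensors $W^tb$, $0\le t\le L$, are orthonormal, and
$u=\sum_{t<L}W^tb+\gamma W^Lb$. The tensor $W^Lb$ is within $2^{-n}$ of a basis
tensor $\psi\in\{\psi_{\rm yes},\psi_{\rm no}\}$ that encodes the answer. For
large $n$ we have $\gamma2^{-n}\le1$, so that
$E_1(u)\le\|u-\gamma\psi\|\le2\sqrt L$. On success, the output satisfies
$$
\|v-\gamma\psi\|\le2(C+1)\sqrt L+\tfrac1{10}(\gamma+\sqrt L)<\gamma/2 .
$$
The answer is yes exactly when $\langle v,\psi_{\rm yes}\rangle>\gamma/2$. This
entry of $v$ is computable in polynomial time, and $\kappa$ is polynomial in $n$.
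\end{proof}

\section{Conclusion}

For induced norms, with a bounded enlargement of the rank and a small additive
tolerance, we have determined how the worst-case number of factor products
depends on the quasi-optimality constant. Its exponent in $R$ increases by one at
each of the values $\coth(m\vartheta)$. Minimization of a Chebyshev
preconditioned residual, evaluated implicitly, attains the optimal exponent. In
this sense it is an optimal substitute for the ideal minimal residual
formulation.

Some questions remain. We have not determined the cost at the thresholds $C=C_m$
themselves, nor the exact thresholds when the rank may not be enlarged. For fixed
$R$, the base of the exponential is only located between
$\lfloor(R-1)/2\rfloor$ and $R$. Finally, the extremal problems have factors that
are far from commuting in both modes. Our lower bounds do not exclude a much
smaller cost for parametric equations, where the factors of the parametric modes
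are multiplication operators, and for which good results are reported in
\cite{BNZ}.

\end{document}
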